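\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dom}{\frac{\mathrm d\omega}{(2\pi)^d}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\GCV}{\mathrm{GCV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
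\DeclareMathOperator{\diag}{diag}

\title{Sharp Thresholds for the Failure of Cross-Validation\\ in Regression with the Graph Poly-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularisation parameter of a smoothing spline is usually chosen by cross-validation. We show that the error bounds for its graph analogue, regression penalised by the $s$th power of a graph Laplacian, cannot be extended to this choice. For $n$ noisy labels on the $d$-dimensional torus and a random geometric graph of radius $\eps$, the estimator tuned by leave-one-out cross-validation is consistent if and only if $n\eps^{d+4s}\to0$. The bounds of Garc\'ia Trillos, Murray and Thorpe need $n\eps^{d+4s}\to\infty$. In that whole regime cross-validation returns the noisy labels unchanged, with probability tending to one. If $\eps$ is cross-validated as well, the estimator is inconsistent for every kernel, density and non-constant signal exactly when $d\ge4s$. It is inconsistent for some density and signal whatever the dimension, order and kernel. In contrast, the leave-one-out predictions at the selected parameters converge at the rate $n^{-2s/(d+4s)}$, with an explicit constant that no choice of parameters improves.
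\end{abstract}

\section{Introduction}

A smoothing spline fits labels $\{y_i\}_{i=1}^n$ at feature vectors $\{x_i\}_{i=1}^n\subset\Omega$ by minimising
\[ \frac1n\sum_{i=1}^n|u(x_i)-y_i|^2+\tau\|\nabla^su\|_{L^2(\Omega)}^2 . \]
The best $\tau$ depends on the unknown signal. It is usually selected by cross-validation, in which each label is predicted from the others, or by the variant known as generalised cross-validation (GCV)~\cite{CW}. For splines this practice is well supported. Li~\cite{Li86} proved that GCV is asymptotically optimal for the mean square error at the feature vectors, and Wahba and Wang~\cite{WW} showed that the probability of a minimum at $\tau=0$ is exponentially small.

\medskip
The graph version of the problem~\cite{ZB,DSST} joins feature vectors within distance $\eps$, forms the graph Laplacian $\Delta_n$, and defines $u^*_{\eps,\tau}$ as the minimiser of
\begin{equation}\label{eq:energy}
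\|u-y\|_n^2+\tau\langle\Delta_n^su,u\rangle_n ,
\end{equation}
where $\|\cdot\|_n$ is the empirical $L^2$ norm. For labels $y_i=g(x_i)+\xi_i$ on the $d$-dimensional torus, Garc\'ia Trillos, Murray and Thorpe~\cite[Corollary 1.8]{GMT} proved that
\begin{equation}\label{eq:GMT}
\|u^*_{\eps,\tau}-g\|_n\le C\Big(\sqrt{\frac{\log n}{n\eps^d}}+\frac{\eps^{2s}}{\tau}+\tau\Big)
\end{equation}
with probability at least $1-C(n^{-\alpha}+ne^{-cn\eps^{d+4s}})$. This is informative when $n\eps^{d+4s}\gtrsim\log n$. With $\tau=\eps^s$ it gives the rate $n^{-s/(d+4s)}$, up to logarithms.

\medskip
We ask how much of~\eqref{eq:GMT} survives when the parameters are cross-validated. Even consistency is lost. Leave-one-out cross-validation of $\tau$ has a phase transition when $n\eps^{d+4s}$ is of order one, and the range in which~\eqref{eq:GMT} applies lies entirely on the side where it selects $\tau=0$. Cross-validating $\eps$ too does not remove the problem. When $d\ge4s$ it moves the graph into the critical window, where the error has a positive lower bound.

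The cause is the term $\eps^{2s}/\tau$. The value $u^*_{\eps,\tau}(x_i)$ retains a fraction of order $(1+\tau\eps^{-2s})^{-1}$ of its own noisy label. Cross-validation deletes that label and does not see this error. What it sees is smoothing at the scale $\max\{\eps,\tau^{1/2s}\}$, whose best value is of order $n^{-1/(d+4s)}$. If $\eps$ already exceeds this value, then $\tau$ is reduced as far as possible. If $\eps$ is free, the smoothing can be supplied by either parameter. For $d<4s$ the competition between them is decided by constants, so we need exact asymptotics for the cross-validation score, valid on sparse graphs as well as dense ones.

\medskip
Earlier error bounds for~\eqref{eq:energy} on random geometric graphs use parameters prescribed in advance. For $s=1$ they include the uniform estimates of~\cite{GM} and the minimax $H^1$ rates of~\cite{GBT1} for $d\le3$. The bound~\eqref{eq:GMT} was extended to multiscale penalties in~\cite{WBT}, under the analogous restriction on the length scales. A different estimator, projection onto eigenvectors of $\Delta_n$, attains minimax Sobolev rates~\cite{GBT2} and can be tuned by Lepski's method up to logarithms~\cite{SBP}. We know of no earlier analysis of the consistency of cross-validation for~\eqref{eq:energy} on these graphs.

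The closest ideas are due to Li~\cite{Li86,Li87}. He interpreted cross-validation and GCV as risk estimates for modified smoothers, with zero diagonal and zero trace respectively, and this is our starting point. He also gave a ridge regression example in which GCV is not asymptotically optimal because the eigenvalues are too little dispersed. Here the failure occurs in a standard model, and we locate it exactly. Recent work on cross-validation in high dimensions, such as~\cite{HMRT,PWT}, concerns the error at a new point. Our loss, like that of~\cite{CW,Li86,GMT}, is the error at the feature vectors. Mallows' criterion, which requires the noise variance, estimates this loss directly~\cite{Li86}, and our inconsistency results do not concern it.

\subsection{Discrete Operators}

Fix integers $d,s\ge1$ and a number $\tau_0>0$. We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
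\item {\bf The domain:} $\Omega=\R^d/\mathbb Z^d$.
\item {\bf The feature vectors:} the $x_i$ are iid with law $\mu$, which has a positive density $\rho\in C^\infty(\Omega)$.
\item {\bf The graph:} $W_{ij}=\eps^{-d}\eta(|x_i-x_j|/\eps)$ for $i\ne j$, and $W_{ii}=0$. The function $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, positive at $\frac12$, zero on $[1,\infty)$, and normalised so that $k(z):=2\eta(|z|)$ is a probability density on $\R^d$.
\item {\bf The labels:} $y_i=g(x_i)+\xi_i$, where $g\in C^\infty(\Omega)$ is not constant. The $\xi_i$ are iid, centred, sub-Gaussian, independent of the feature vectors, and have variance $\sigma^2>0$.
\item {\bf The length scales:} $\eps$ belongs to a deterministic, finite, non-empty set $\cG_n$, with
\[ \min_{\eps\in\cG_n}\frac{n\eps^d}{\log n}\to\infty\qquad\text{and}\qquad\sum_{\eps\in\cG_n}\Big(\eps+\frac1{n\eps^d}\Big)\to0 . \]
\end{enumerate}

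\begin{remark}
Assumptions (A1)--(A4) describe the model of~\cite{GMT}, without the degenerate cases of constant $g$ or zero noise. The normalisation of $\eta$ only rescales $\tau$. If $\cG_n=\{\eps_n\}$, then (A5) says that $\eps_n\to0$ and $n\eps_n^d/\log n\to\infty$.
\end{remark}

Let $\mu_n$ be the empirical measure, and write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L^2(\mu_n)$. Inside these, functions on $\Omega$ are identified with their values at the feature vectors. Set
\[ \Delta_nu(x_i)=\frac2{n\eps^2}\sum_jW_{ij}\big(u(x_i)-u(x_j)\big),\qquad S=(I+\tau\Delta_n^s)^{-1},\qquad u^*_{\eps,\tau}=Sy . \]
For $\tau>0$, let $u^{(i)}$ minimise~\eqref{eq:energy} on the same graph with the $i$th fidelity term deleted. Its Euler--Lagrange equation says that $u^{(i)}=Sy'$, where $y'$ is $y$ with $y_i$ replaced by $u^{(i)}(x_i)$. The \emph{leave-one-out predictions} are therefore given by the usual formula~\cite{CW}
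\begin{equation}\label{eq:loo}
\tilde u_{\eps,\tau}(x_i):=u^{(i)}(x_i)=\frac{u^*_{\eps,\tau}(x_i)-S_{ii}y_i}{1-S_{ii}} .
\end{equation}
The two scores are
\[ \CV(\eps,\tau)=\|y-\tilde u_{\eps,\tau}\|_n^2,\qquad \GCV(\eps,\tau)=\frac{\|y-u^*_{\eps,\tau}\|_n^2}{(1-\tr S/n)^2}. \]
With probability tending to one no vertex is isolated. These quantities are then well defined and extend continuously to $\tau=0$; see~\eqref{eq:H}. Minimisers of the scores may be chosen in any measurable way.

An estimator $u_n$ is \emph{consistent} if $\|u_n-g\|_n\to0$ in probability. We use \emph{inconsistent} in the strong sense that $\bbP(\|u_n-g\|_n\ge c)\to1$ for some $c>0$. Throughout,
\[ t=\frac{\tau}{\eps^{2s}},\qquad N=n\eps^d,\qquad h=n^{-\frac1{d+4s}} . \]

\subsection{Continuum Operators}

The continuum limit of $\Delta_n$ is
\[ \Delta_\rho u=-\frac{\sigma_\eta}{\rho}\operatorname{div}(\rho^2\nabla u),\qquad \sigma_\eta=\int_{\R^d}\eta(|z|)z_1^2\dd z . \]
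At the scale $\eps$ the graph is described instead by the symbol $\ell=1-\hat k$, where $\hat k(\omega)=\int k(z)\cos(\omega\cdot z)\dd z$. We have $\hat k\in L^2(\R^d)$, $c\min\{|\omega|^2,1\}\le\ell\le2$, and $\ell(\omega)\sim\sigma_\eta|\omega|^2$ as $\omega\to0$. For $t\in[0,\infty)$ define
\begin{align*}
B(t)&=\int_\Omega(t+\rho^{-s})^2(\Delta_\rho^sg)^2\dd\mu,\\
V(t)&=\int_\Omega\int_{\R^d}\Big(\frac{1-\ell(\omega)^s}{1+t\rho(x)^s\ell(\omega)^s}\Big)^2\dom\dd x,\\
\Err(t)&=\sigma^2\int_\Omega(1+t\rho^s)^{-2}\dd\mu,
\end{align*}
and put $\Err(\infty)=0$. The first two will be the rescaled squared bias and variance of $\tilde u_{\eps,\tau}$. The third will be the squared error of $u^*_{\eps,\tau}$. All three are positive for finite $t$. The function $B$ is an increasing, strictly convex quadratic, and $V$ is convex and strictly decreasing.

As $t\to\infty$,
\begin{equation}\label{eq:infty}
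\frac{B(t)}{t^2}\to B_\infty:=\|\Delta_\rho^sg\|_{L^2(\mu)}^2,\qquad
t^{\frac d{2s}}V(t)\to V_\infty:=\int_\Omega\int_{\R^d}\frac1{(1+(\sigma_\eta\rho|\omega|^2)^s)^2}\dom\dd x ,
\end{equation}
and $V_\infty$ is finite exactly when $d<4s$. To see the second limit, rescale $\omega$ by $t^{-1/2s}$. If $d\ge4s$, use Fatou's lemma. If $d<4s$, use dominated convergence on the part coming from $|\omega|\le1$; the remaining part of $V(t)$ is $O(t^{-2})$.

Finally, let
\begin{equation}\label{eq:Psi}
\Psi(t)=\min_{\beta>0}\big\{\beta^{4s}B(t)+\sigma^2\beta^{-d}V(t)\big\}=c_{d,s}\Big(\sigma^2B(t)^{\frac d{4s}}V(t)\Big)^{\frac{4s}{d+4s}},
\end{equation}
and define $\Psi(\infty)$ in the same way from $B_\infty$ and $V_\infty$. By~\eqref{eq:infty}, $\Psi:[0,\infty]\to(0,\infty]$ is continuous. We write $\Psi_*$ for its minimum and $\cT\subset[0,\infty]$ for its compact set of minimisers.

\subsection{Main Results}

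\subsubsection{Cross-Validating the Regularisation Parameter}

For $\kappa\in(0,\infty)$ let $t_\kappa$ be the unique minimiser of $\kappa B+\sigma^2V$ on $[0,\infty)$. Put $t_0=\infty$ and $t_\infty=0$. By convexity, $t_\kappa=0$ exactly when
\[ \kappa\ \ge\ \kappa_*:=-\frac{\sigma^2V'(0)}{B'(0)}=\frac{\sigma^2\int_\Omega\rho^s\dd x}{\int_\Omega\rho^{-s}(\Delta_\rho^sg)^2\dd\mu}\int_{\R^d}\ell^s(1-\ell^s)^2\dom . \]

\begin{theorem}[{\bf Threshold in the Length Scale}]\label{thm:fixed}
Assume (A1)--(A5) with $\cG_n=\{\eps_n\}$, and suppose that $n\eps_n^{d+4s}\to\kappa\in[0,\infty]$. Let $\hat\tau$ minimise $\CV(\eps_n,\cdot)$ over $[0,\tau_0]$. Then, in probability,
\begin{equation}\label{eq:fixed}
\hat\tau/\eps_n^{2s}\to t_\kappa\qquad\text{and}\qquad\|u^*_{\eps_n,\hat\tau}-g\|_n^2\to\Err(t_\kappa).
\end{equation}
In particular, $u^*_{\eps_n,\hat\tau}$ is consistent if $\kappa=0$ and inconsistent if $\kappa>0$. If $\kappa>\kappa_*$, then with probability tending to one $\hat\tau=0$ and $u^*_{\eps_n,\hat\tau}=y$.
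\end{theorem}

\begin{remark}
The proof of~\eqref{eq:fixed} applies to any $\hat\tau$ that minimises the score up to $o(h^{4s})$. The inconsistency is therefore not caused by admitting the endpoint $\tau=0$.
\end{remark}

\subsubsection{Cross-Validating the Graph}

Call $\cG_n$ \emph{fine} if for each $\beta>0$ there are $\eps_n\in\cG_n$ with $\eps_n/h\to\beta$. For example, take the numbers $e^{-j/\sqrt{\log n}}$, $j\in\mathbb N$, that lie between $((\log n)^2/n)^{1/d}$ and $1/\log n$. This grid is fine and satisfies (A5).

\begin{theorem}[{\bf Joint Selection}]\label{thm:joint}
Assume (A1)--(A5) with $\cG_n$ fine. Let $(\hat\eps,\hat\tau)$ minimise $\CV$ over $\cG_n\times[0,\tau_0]$, and let $\hat t=\hat\tau/\hat\eps^{2s}$.
\begin{enumerate}[label=(\roman*)]
\item Each neighbourhood of $\cT$ in $[0,\infty]$ contains $\hat t$ with probability tending to one, and $\|u^*_{\hat\eps,\hat\tau}-g\|_n^2-\Err(\hat t)\to0$ in probability. Thus $u^*_{\hat\eps,\hat\tau}$ is inconsistent if $\infty\notin\cT$, and consistent if $\cT=\{\infty\}$.
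\item In probability, $n^{\frac{4s}{d+4s}}\|\tilde u_{\hat\eps,\hat\tau}-g\|_n^2\to\Psi_*$.
\item Let $c<\Psi_*$ and $c'<\Psi(\infty)$. With probability tending to one, all $(\eps,\tau)\in\cG_n\times[0,\tau_0]$ satisfy
\[ \|\tilde u_{\eps,\tau}-g\|_n^2\ge c\,n^{-\frac{4s}{d+4s}}\qquad\text{and}\qquad\|u^*_{\eps,\tau}-g\|_n^2\ge c'n^{-\frac{4s}{d+4s}} . \]
\end{enumerate}
\end{theorem}

\begin{corollary}[{\bf Threshold in the Dimension}]\label{cor:dim}
In the setting of Theorem~\ref{thm:joint}, the estimator $u^*_{\hat\eps,\hat\tau}$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge4s$, it is inconsistent for every $\eta$, $\rho$ and $g$.
\item If $d<4s$, there is an $\eta$ for which it is consistent for $\rho\equiv1$ and every $g$.
\item For all $d$, $s$ and $\eta$ there is a number $\rho_0$ such that it is inconsistent whenever $g$ is supported in $\{\rho\ge\rho_0\}$.
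\item If $s=1$, $\rho\equiv1$ and $\eta$ is constant on $[0,1)$, it is inconsistent for every $d$ and $g$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (ii) of the theorem gives a remedy: report $\tilde u_{\hat\eps,\hat\tau}$, which has already been computed in evaluating the score. Its rate $n^{-2s/(d+4s)}$ is the square of the rate obtained from~\eqref{eq:GMT}, and has the minimax exponent for smoothness $2s$~\cite{Stone}. Since $\Psi_*\le\Psi(\infty)$, it is asymptotically at least as accurate as $u^*_{\eps,\tau}$ with both parameters chosen by an oracle. For $d\ge4s$ it is better by an unbounded factor.
\end{remark}

\subsubsection{Generalised Cross-Validation}

GCV replaces each $S_{ii}$ by the average of these entries. It therefore detects their variation, and this is enough for consistency unless the density is uniform.

\begin{theorem}[{\bf GCV}]\label{thm:gcv}
In the setting of Theorem~\ref{thm:fixed}, let $\hat\tau$ minimise $\GCV(\eps_n,\cdot)$ instead. If $\rho$ is not constant, then $u^*_{\eps_n,\hat\tau}$ is consistent. If $\rho\equiv1$, then~\eqref{eq:fixed} holds with $V$ replaced, in the definition of $t_\kappa$, by
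\[ V^G(t)=V(t)+\frac{s^2\|k\|_{L^2}^2}{(1+t)^2}. \]
In that case $u^*_{\eps_n,\hat\tau}$ is consistent if $\kappa=0$ and inconsistent if $\kappa>0$.
\end{theorem}

\begin{remark}
The results concern a fixed signal and convergence in probability. We do not determine the rate of the cross-validated $u^*$ when it is consistent, nor what happens when $\cT$ contains both $\infty$ and a finite point.
\end{remark}

\subsection{Outline}

Section~\ref{sec:conc} contains the probabilistic estimates. Section~\ref{sec:risk} derives from them the asymptotic bias and variance along arbitrary sequences of parameters. Section~\ref{sec:min} proves the main results.

\section{Concentration Estimates}\label{sec:conc}

Constants $c,C$ may depend on the fixed data of the problem, but not on $n$, $\eps$ or $\tau$. We always take $n$ large. Write
\[ K=\tfrac2nW,\qquad r_i=\sum_jK_{ij},\qquad L=\eps^2\Delta_n=\diag(r_i)-K,\qquad A=I-S, \]
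so that $S=(I+tL^s)^{-1}$. Let
\begin{equation}\label{eq:H}
f_t(\lambda)=\frac{(1+t)\lambda^s}{1+t\lambda^s},\qquad F=f_t(L),\qquad H=I-\diag(F_{ii})^{-1}F,\qquad H^G=I-\frac{F}{\tr F/n}.
\end{equation}
For $t>0$ we have $F=\frac{1+t}tA$. Hence $\tilde u_{\eps,\tau}=Hy$, $\CV=\|y-Hy\|_n^2$ and $\GCV=\|y-H^Gy\|_n^2$, and these formulas give the extensions to $t=0$. Note that $H$ has zero diagonal and $H^G$ has zero trace. For a matrix $M$ we define
\[ b(M)=\|g-Mg\|_n^2,\qquad v(M)=\tfrac1n\|M\|_{\HS}^2,\qquad R(M)=b(M)+\sigma^2v(M), \]
where $\|M\|_{\HS}^2=\sum_{i,j}|M_{ij}|^2$. Thus $R(M)$ is the risk of $My$ given the feature vectors.

As in~\cite{GMT} we use the non-local Laplacian
\[ \Delta_\eps u(x)=\eps^{-2}\int_{\R^d}k(z)\big(u(x)-u(x+\eps z)\big)\rho(x+\eps z)\dd z . \]
Taylor's theorem and the symmetry of $k$ give
\begin{equation}\label{eq:taylor}
\|\Delta_\eps u-\Delta_\rho u\|_{C^j}\le C_j\,\eps\|u\|_{C^{j+3}},\qquad j\ge0 .
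\end{equation}
Let $q_1,q_2,\dots$ be an orthonormal basis of $L^2(\mu)$ of eigenfunctions of $\Delta_\rho$, ordered by eigenvalue. Let $\cN(\lambda)$ and $\cN_n(\lambda)$ count the eigenvalues in $[0,\lambda]$ of $\Delta_\rho$ and $\Delta_n$. Weyl's law~\cite{Shubin} states that, for each $\lambda>0$,
\begin{equation}\label{eq:weyl}
\lim_{h\to0}h^d\cN(\lambda h^{-2})=\int_\Omega\int_{\R^d}\mathbf 1\{\sigma_\eta\rho(x)|\omega|^2\le\lambda\}\dom\dd x .
\end{equation}
For $\alpha\in\mathbb N$, let $\cQ_\alpha$ be the partition of $\Omega$ into cubes of side $1/\lceil\alpha/\eps\rceil$. The aim of this section is the following proposition.

\begin{proposition}\label{prop:conc}
Assume (A1)--(A5). For each quantity below, the supremum over $\eps\in\cG_n$ and $\tau\in[0,\tau_0]$ tends to zero in probability:
\begin{enumerate}[label=(P\arabic*)]
\item $\max_{Q\in\cQ_\alpha}|\mu_n(Q)/\mu(Q)-1|$, for each $\alpha\in\mathbb N$;
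\item $\sqrt N\,\eps^{2s}\|\Delta_n^sg-\Delta_\eps^sg\|_n$;
\item $\|(I+\Delta_n)^{-1/2}(\Delta_n\varphi-\Delta_\rho\varphi)\|_n$, for each $\varphi\in C^\infty(\Omega)$;
\item $\big(1-\cN_n(\lambda h^{-2})/\cN(\lambda h^{-2})\big)_+$, for each $\lambda>0$;
\item the two ratios
\[ \frac{\big|\|My-g\|_n^2-R(M)\big|}{R(M)+h^{4s}},\qquad\frac{\big|\|y-My\|_n^2-\|\xi\|_n^2-R(M)\big|}{R(M)+h^{4s}}, \]
the first for $M\in\{S,H,H^G\}$ and the second for $M\in\{H,H^G\}$.
\end{enumerate}
\end{proposition}

\subsection{Bounds on the Graph}

Since $\eps+1/N\ge n^{-1/(d+1)}$, (A5) implies $\#\cG_n=o(n^{1/(d+1)})$.

\begin{proof}[Proof of (P1)]
Each cube satisfies $n\mu(Q)\ge c_\alpha N$. For $\delta\in(0,1)$, Chernoff's bound gives $\bbP(|\mu_n(Q)/\mu(Q)-1|>\delta)\le2e^{-c_\alpha\delta^2N/3}$. There are at most $C_\alpha n^2$ pairs $(\eps,Q)$, and $N/\log n\to\infty$ uniformly, so a union bound concludes the proof.
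\end{proof}

Let $\cQ=\cQ_\alpha$ with $\alpha=\lceil4\sqrt d\rceil$. Let $\cA_n$ be the event that the corresponding quantity in (P1) is at most $\frac12$ for all $\eps\in\cG_n$, so that $\bbP(\cA_n)\to1$. On $\cA_n$ each cube of $\cQ$ contains between $cN$ and $CN$ points. Distinct points in the same cube, or in cubes sharing a face, are within distance $\eps/2$ and so have $K_{ij}\ge c/N$. Also $K_{ij}\le C/N$ for all $i,j$. Therefore, on $\cA_n$,
\begin{equation}\label{eq:basic}
c\le r_i\le C,\qquad\sum_jK_{ij}^2\le\frac CN,\qquad\|K\|_\op\le C,\qquad0\le L\le\Lambda I,
\end{equation}
for a constant $\Lambda\ge2\max\rho$.

Define the spectral measure $\nu_i$ at the $i$th vertex by $\int f\dd\nu_i=f(L)_{ii}$. It is a probability measure on $[0,\Lambda]$ with
\begin{equation}\label{eq:nu}
\int\lambda\dd\nu_i=r_i,\qquad\int(\lambda-r_i)^2\dd\nu_i=\sum_jK_{ij}^2\le\frac CN .
\end{equation}
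On $[0,\Lambda]$ we have $(\lambda/\Lambda)^s\le f_t(\lambda)\le\Lambda^s$ and $|\partial_tf_t|\le C$ for all $t\ge0$. Jensen's inequality gives $F_{ii}\ge(r_i/\Lambda)^s\ge c$. Hence, on $\cA_n$,
\begin{equation}\label{eq:op}
\|M\|_\op+\|\partial_tM\|_\op\le C\qquad\text{for }M\in\{S,H,H^G\}\text{ and all }t\ge0 .
\end{equation}

\subsection{Discrete-to-Continuum Estimates}

We use two second moment bounds. Write $L_\eps=\eps^2\Delta_\eps$. Given $x_i$, the value $Lw(x_i)$ is a sum of $n-1$ independent terms, with total mean $\frac{n-1}nL_\eps w(x_i)$. Computing its variance gives, for deterministic Lipschitz $w$,
\begin{equation}\label{eq:point}
\E\|(L-L_\eps)w\|_n^2\le C\,\mathrm{Lip}(w)^2\eps^2/N .
\end{equation}
Next, let $U$ be a symmetric function on $\Omega^2$ with values in a Euclidean space, such that $|U(x,x')|\le\Theta\eps^{-d}\mathbf 1\{|x-x'|\le\eps\}$. Then
\begin{equation}\label{eq:U}
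\E\Big|\frac1{n^2}\sum_{i\ne j}U(x_i,x_j)-\iint U\dd\mu\dd\mu\Big|^2\le\frac{C\Theta^2}n .
\end{equation}
Indeed, in the variance, pairs sharing one index contribute $O(\Theta^2/n)$ and pairs sharing both contribute $O(\Theta^2/(nN))$. The mean differs from the integral by $O(\Theta/n)$.

\begin{proof}[Proof of (P2)]
We use the telescoping sum from~\cite{GMT},
\[ L^sg-L_\eps^sg=\sum_{j=0}^{s-1}L^{s-1-j}(L-L_\eps)L_\eps^jg . \]
The functions $L_\eps^jg$ are Lipschitz uniformly in $\eps$. By~\eqref{eq:basic} and~\eqref{eq:point}, $\E[\mathbf 1_{\cA_n}N\|L^sg-L_\eps^sg\|_n^2]\le C\eps^2$. The sum of these bounds over $\cG_n$ tends to zero.
\end{proof}

On sparse graphs $\Delta_n\varphi$ need not converge in $\|\cdot\|_n$, which is why (P3) uses a negative Sobolev norm. Such norms are used to study graph Laplacians in~\cite{AV,GLV}. On the torus there is a short direct argument.

\begin{proof}[Proof of (P3)]
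By~\eqref{eq:taylor} it suffices to treat $\zeta=\Delta_n\varphi-\Delta_\eps\varphi$. We work on $\cA_n$, and let $1/m$ be the side length of the cubes in $\cQ$. Given $w\in L^2(\mu_n)$, let $w_Q$ be its average over the points in $Q$, and let $\bar w$ equal $w_Q$ on $Q$. We have
\[ \eps^2\langle w,\Delta_nw\rangle_n=\frac1{2n}\sum_{i,j}K_{ij}(w(x_i)-w(x_j))^2 . \]
Jensen's inequality and the lower bound on $K_{ij}$ therefore give
\[ \|w-\bar w\|_n^2+m^{-d}\sum_{Q\sim Q'}(w_Q-w_{Q'})^2\le C\eps^2\langle w,\Delta_nw\rangle_n,\qquad m^{-d}\sum_Qw_Q^2\le C\|w\|_n^2, \]
where $Q\sim Q'$ means that the cubes share a face. Expand $\bar w=\sum_pc_pe_p$ in the discrete Fourier basis
\[ e_p(x)=\exp(2\pi\mathrm i\,p\cdot\lfloor mx\rfloor/m),\qquad p\in\mathbb Z^d\cap(-m/2,m/2]^d . \]
As $m\eps\le C$, Parseval's identity yields $\sum_p(1+|p|^2)|c_p|^2\le C\langle w,(I+\Delta_n)w\rangle_n$. Splitting $w=(w-\bar w)+\bar w$ and using the Cauchy--Schwarz inequality,
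\begin{equation}\label{eq:dual}
\|(I+\Delta_n)^{-1/2}\zeta\|_n^2=\sup_{w\ne0}\frac{\langle\zeta,w\rangle_n^2}{\langle w,(I+\Delta_n)w\rangle_n}\le C\eps^2\|\zeta\|_n^2+C\sum_p\frac{|\langle\zeta,e_p\rangle_n|^2}{1+|p|^2},
\end{equation}
where the pairing is extended bilinearly to complex functions.

The first term on the right has expectation at most $C/N$, by~\eqref{eq:point}. For the second, note that $\langle\Delta_n\varphi,e_p\rangle_n=n^{-2}\sum_{i\ne j}U(x_i,x_j)$ with
\[ U(x,x')=\eps^{-d-2}\eta(|x-x'|/\eps)\,(\varphi(x)-\varphi(x'))(e_p(x)-e_p(x')). \]
Since $|e_p(x)-e_p(x')|\le C|p|\eps$ when $|x-x'|\le\eps$, \eqref{eq:U} applies with $\Theta=C|p|$. Moreover $\iint U\dd\mu\dd\mu$ is the mean of $\langle\Delta_\eps\varphi,e_p\rangle_n$, whose variance is at most $C/n$. So $\E|\langle\zeta,e_p\rangle_n|^2\le C(1+|p|^2)/n$. The right side of~\eqref{eq:dual} thus has expectation at most $C/N+Cm^d/n\le C/N$. The sum of these bounds over $\cG_n$ tends to zero.
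\end{proof}

The next proof uses continuum eigenfunctions as test functions, as in~\cite{GGHS}. Second moments suffice, because we may discard a small proportion of the directions.

\begin{proof}[Proof of (P4)]
Let $Z=\lambda h^{-2}$, $J=\cN(Z)\asymp Z^{d/2}$ and $q=(q_1,\dots,q_J)^\top$. Let $u$ be a unit vector of $L^2(\mu)$ in the span of $q_1,\dots,q_J$. Elliptic regularity gives $\|u\|_{H^{2j}}\le C_jZ^j$ for all $j$. The Gagliardo--Nirenberg inequality then gives $\|u\|_\infty\le CZ^{d/4}$ and $\|\nabla u\|_\infty\le CZ^{d/4+1/2}$. Taking suprema over $u$,
\[ |q(x)|^2\le CJ,\qquad|q(x)-q(x')|^2\le CZJ|x-x'|^2 . \]
Define the symmetric $J\times J$ matrices
\[ G_{ab}=\langle q_a,q_b\rangle_n,\qquad T_{ab}=\langle q_a,\Delta_nq_b\rangle_n,\qquad\bar T_{ab}=\langle q_a,\Delta_\eps q_b\rangle_{L^2(\mu)} . \]
Independence gives $\E\|G-I\|_{\HS}^2\le CJ^2/n$. The bound~\eqref{eq:U}, with matrix-valued $U$ and $\Theta=CZJ$, gives $\E\|T-\bar T\|_{\HS}^2\le CZ^2J^2/n$. Writing differences of $u$ as integrals of $\nabla u$ along segments, and using that $\rho$ is Lipschitz and positive, we find
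\[ \langle u,\Delta_\eps u\rangle_{L^2(\mu)}\le(1+C\eps)\,\sigma_\eta\int_\Omega|\nabla u|^2\rho^2\dd x\le(1+C\eps)Z . \]

Fix $\delta\in(0,\frac12)$. Outside an event of probability $C_\delta J/n$, both $G-I$ and $(T-\bar T)/Z$ have squared Hilbert--Schmidt norm at most $\delta^3J$. Each then has at most $\delta J$ eigenvalues of modulus greater than $\delta$. So there is a subspace of dimension at least $(1-2\delta)J$ whose unit vectors satisfy $\|u\|_n^2\ge1-\delta$ and $\langle u,\Delta_nu\rangle_n\le(1+2\delta)Z$. By the min--max principle,
\[ \cN_n\Big(\frac{1+2\delta}{1-\delta}Z\Big)\ge(1-2\delta)\cN(Z). \]
This holds for all $\eps\in\cG_n$ with probability tending to one, since $J/n\le Cn^{-4s/(d+4s)}$ and $\#\cG_n=o(n^{1/(d+1)})$. Replace $\lambda$ by $\lambda(1-\delta)/(1+2\delta)$, apply~\eqref{eq:weyl}, and let $\delta\to0$.
\end{proof}

\subsection{Averaging over the Noise}

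We use Hoeffding's inequality and the Hanson--Wright inequality~\cite{RV}. For a fixed vector $a$, a fixed matrix $P$ and $\theta>0$, they state that each of
\[ |a\cdot\xi|\le C|a|\sqrt\theta,\qquad|\xi^\top P\xi-\sigma^2\tr P|\le C\big(\|P\|_{\HS}\sqrt\theta+\|P\|_\op\theta\big) \]
holds with probability at least $1-2e^{-\theta}$.

\begin{proof}[Proof of (P5)]
Condition on feature vectors in $\cA_n$, and let $w=g-Mg$. Then
\begin{align*}
\|My-g\|_n^2-R(M)&=-2\langle M^\top w,\xi\rangle_n+\tfrac1n\big(\xi^\top M^\top M\xi-\sigma^2\tr M^\top M\big),\\
\|y-My\|_n^2-\|\xi\|_n^2&=\|My-g\|_n^2+2\langle w,\xi\rangle_n-\tfrac2n\xi^\top M\xi .
\end{align*}
The last term is centred when $M\in\{H,H^G\}$. By~\eqref{eq:op}, $\|M^\top M\|_{\HS}\le C\|M\|_{\HS}$. So for fixed parameters the numerators in (P5) are at most $C(\sqrt{R(M)\theta/n}+\theta/n)$, with probability at least $1-8e^{-\theta}$.

Take $\theta=(2s+3)\log n$, and take a union bound over the $O(n^{2s+2})$ pairs with $\eps\in\cG_n$ and $t\in n^{-1}\mathbb Z\cap[0,\tau_0\eps^{-2s}]$. By~\eqref{eq:op}, changing $t$ by at most $1/n$ changes $R(M)$ and the numerators by at most $C(1+\|\xi\|_n^2)/n$. The claim follows because $\|\xi\|_n^2\to\sigma^2$ in probability and $\log n/n=o(h^{4s})$.
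\end{proof}

\section{$L^2$ Risk Estimates}\label{sec:risk}

To prove convergence in probability, it suffices to show that every subsequence has a further subsequence converging almost surely. By a diagonal argument we may therefore assume that the suprema in Proposition~\ref{prop:conc} tend to zero almost surely, for all $\alpha\in\mathbb N$, all $\varphi\in\{q_1,q_2,\dots\}$ and all rational $\lambda>0$.

\emph{We fix such an outcome.} Then $\cA_n$ holds for large $n$, and $\mu_n\to\mu$ weakly by (P1). The statements of this section are deterministic. They hold along any further subsequence, and for arbitrary choices of $\eps=\eps_n\in\cG_n$ and $\tau=\tau_n\in[0,\tau_0]$, including choices that depend on the data.

\begin{proposition}\label{prop:risk}
Suppose that $t_n=\tau_n/\eps_n^{2s}\to t\in[0,\infty]$.
\begin{enumerate}[label=(\alph*)]
\item For large $n$, $R(M)\ge c\tau^2$ for $M\in\{S,H,H^G\}$.
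\item If $\tau\to0$, then $R(S)\to\Err(t)$.
\item If $t<\infty$, then $R(H)=(1+o(1))\big(\eps^{4s}B(t)+\sigma^2V(t)/N\big)$.
\item If $t=\infty$, then $\liminf h^{-4s}R(M)\ge\Psi(\infty)$ for $M\in\{S,H\}$.
\end{enumerate}
\end{proposition}

We treat the variance and the bias in turn, and prove the proposition at the end of the section.

\subsection{Variance Estimates}

The measure $\nu_i$ is close to a point mass, and $v(H)$ is determined by its correction of order $1/N$. We identify this correction by the method of moments. Related Fourier descriptions of the spectra of geometric random matrices are in~\cite{Bor}.

\begin{lemma}\label{lem:local}
Let $\phi_n\to\phi$ in $C^2[0,\Lambda]$, and write $\rho_i=\rho(x_i)$. Uniformly in $i$,
\[ r_i=\rho_i+o(1),\qquad\phi_n(L)_{ii}=\phi_n(r_i)+O(1/N), \]
and
\[ N\sum_{j\ne i}\phi_n(L)_{ij}^2=\frac1{\rho_i}\int_{\R^d}\big(\phi(\rho_i\ell)-\phi(\rho_i)\big)^2\dom+o(1). \]
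\end{lemma}

\begin{proof}
The second claim follows from Taylor's theorem and~\eqref{eq:nu}. The integral in the third is continuous in $\rho_i$, since its integrand is bounded by $C\hat k^2$. By compactness it is enough to prove the first and third claims along indices $i=i_n$ with $x_i\to x\in\Omega$. Put $r=\rho(x)$.

By (P1), with $\alpha$ arbitrarily large, the measures $\gamma_n=N^{-1}\sum_j\delta_{(x_j-x_i)/\eps}$ on $\R^d$ converge vaguely to $r\dd z$. The function $k$ is bounded, compactly supported and, by monotonicity, continuous almost everywhere. Hence $r_i=\int k\dd\gamma_n-k(0)/N\to r$, which proves the first claim. For the same reason, for each integer $p\ge2$,
\begin{align*}
N(K^p)_{ii}&=\int k(z_1)k(z_2-z_1)\cdots k(z_{p-1}-z_{p-2})k(z_{p-1})\dd\gamma_n^{\otimes(p-1)}+O(1/N)\\
&\to r^{p-1}k^{*p}(0)=r^{p-1}\int_{\R^d}\hat k^p\dom .
\end{align*}
The error term accounts for paths with two consecutive equal indices.

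Write $r_iI-L=K+D$, where $D$ is diagonal with $D_{jj}=r_i-r_j$. Only vertices within $p\eps$ of $x_i$ contribute to $((K+D)^p)_{ii}$. After setting the other entries of $D$ to zero we have $\|D\|_\op\to0$, by the first claim. Let $a$ be the $i$th column of $K$. Since $D_{ii}=0$ and $|a|^2\le C/N$,
\[ ((K+D)^p)_{ii}=a^\top(K+D)^{p-2}a=(K^p)_{ii}+o(1/N). \]
Define measures on $[0,\Lambda]$ by
\[ \mathrm d\pi_n=N(\lambda-r_i)^2\dd\nu_i,\qquad\int f\dd\pi=r\int_{\R^d}f(r\ell)\,\hat k^2\dom . \]
We have shown that $\int(r_i-\lambda)^{p-2}\dd\pi_n\to\int(r-\lambda)^{p-2}\dd\pi$ for all $p\ge2$. So $\pi_n\to\pi$ weakly. Finally,
\[ N\sum_{j\ne i}\phi_n(L)_{ij}^2=\int\Big(\frac{\phi_n(\lambda)-\phi_n(r_i)}{\lambda-r_i}\Big)^2\dd\pi_n-N\big(\phi_n(L)_{ii}-\phi_n(r_i)\big)^2 . \]
The last term is $O(1/N)$. The difference quotients converge uniformly to the continuous function $(\phi(\lambda)-\phi(r))/(\lambda-r)$. As $r\ell-r=-r\hat k$, the third claim follows.
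\end{proof}

\begin{lemma}\label{lem:var}
Let $t_n\to t\in[0,\infty]$. Then $\sigma^2v(S)\to\Err(t)$. If $t<\infty$, then $Nv(H)\to V(t)$. If $t=\infty$ and $\tau/h^{2s}\to\theta\in[0,\infty)$, then
\[ \liminf h^{-4s}v(M)\ge\theta^{-\frac d{2s}}V_\infty\qquad\text{for }M\in\{S,H\}, \]
where the right side is infinite if $\theta=0$.
\end{lemma}

\begin{proof}
Let $t<\infty$. The first claim follows from Lemma~\ref{lem:local} with $\phi_n(\lambda)=(1+t_n\lambda^s)^{-2}$. For the second, apply that lemma to $f_{t_n}$, and use $\mu_n\to\mu$ together with
\[ v(H)=\frac1n\sum_iF_{ii}^{-2}\sum_{j\ne i}F_{ij}^2,\qquad\frac{f_t(\rho\ell)}{f_t(\rho)}-1=\frac{\ell^s-1}{1+t\rho^s\ell^s}. \]

Let $t=\infty$. Each $S_{ii}$ decreases in $t$, so comparison with large fixed values in Lemma~\ref{lem:local} gives $\max_iS_{ii}\to0$. In particular $v(S)\le\tr S/n\to0$. For $i\neq j$ we have $H_{ij}=S_{ij}/(1-S_{ii})$. So for $M\in\{S,H\}$, any $\delta>0$ and large $n$,
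\[ nv(M)\ge\sum_{i\ne j}S_{ij}^2=\sum_i\big((S-S_{ii}I)^2\big)_{ii}\ge\tr(S-\delta I)_+^2 . \]
Take $\theta'>\theta$ and let $\chi(\lambda)=((1+\theta'\lambda^s)^{-1}-\delta)_+^2$. This function is non-increasing and has compact support. Since $h^{-4s}/n=h^d$, for large $n$
\[ h^{-4s}v(M)\ge h^d\tr\chi(h^2\Delta_n)=\int_0^\infty h^d\cN_n(\lambda h^{-2})\,|\chi'(\lambda)|\dd\lambda . \]
By (P4), the monotonicity of $\cN_n$, \eqref{eq:weyl} and Fatou's lemma, the lower limit is at least $\iint\chi(\sigma_\eta\rho|\omega|^2)\dom\dd x$. Let $\delta\downarrow0$ and then $\theta'\downarrow\theta$.
\end{proof}

\subsection{Bias Estimates}

\begin{lemma}\label{lem:spec}
For large $n$, $\|Ag\|_n\ge c\tau$. If $\tau\to0$, then $\|Ag\|_n^2\ge(B_\infty-o(1))\tau^2$, and $\|A\varphi\|_n\to0$ for each $\varphi\in C^\infty(\Omega)$.
\end{lemma}

\begin{proof}
We first show that, for bounded continuous $\chi:[0,\infty)\to\R$ and smooth $\varphi$,
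\begin{equation}\label{eq:chi}
\|\chi(\Delta_n)\varphi\|_n\to\|\chi(\Delta_\rho)\varphi\|_{L^2(\mu)} .
\end{equation}
Let $\Delta_\rho q_j=\lambda_jq_j$. For each $\delta>0$ there is $C_\delta$ such that
\[ |\chi(\lambda)-\chi(\lambda_j)|^2\le\delta+C_\delta\frac{(\lambda-\lambda_j)^2}{1+\lambda}\qquad\text{for all }\lambda\ge0 . \]
Hence (P3) gives $\|\chi(\Delta_n)q_j-\chi(\lambda_j)q_j\|_n\to0$. This proves~\eqref{eq:chi} for finite combinations of eigenfunctions. Every smooth $\varphi$ is a uniform limit of these, so~\eqref{eq:chi} follows.

If $\tau\le\tau'$, then
\[ \tau\frac{\lambda^s}{1+\tau'\lambda^s}\le\frac{\tau\lambda^s}{1+\tau\lambda^s}\le\frac{\tau'\lambda^s}{1+\tau'\lambda^s}. \]
Apply~\eqref{eq:chi} to the two outer functions. The choice $\tau'=\tau_0$ proves the first claim, because $g$ is not constant. Letting $\tau'\downarrow0$ after $n\to\infty$ proves the other two.
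\end{proof}

\begin{lemma}\label{lem:bias}
If $t_n\to t<\infty$, then
\[ \|Fg-(1+t)\eps^{2s}\Delta_\rho^sg\|_n=o(\eps^{2s}+N^{-1/2}),\qquad b(H)=\eps^{4s}B(t)+o(\eps^{4s}+N^{-1}). \]
\end{lemma}

\begin{proof}
By (P2) and iteration of~\eqref{eq:taylor},
\begin{equation}\label{eq:Ls}
\|L^sg-\eps^{2s}\Delta_\rho^sg\|_n=o(\eps^{2s}+N^{-1/2}).
\end{equation}
We have $Fg=(1+t_n)SL^sg$ and $\|S\|_\op\le1$. Since $\tau\to0$, Lemma~\ref{lem:spec} gives $\|(I-S)\Delta_\rho^sg\|_n\to0$. This proves the first claim. For the second, note that $(g-Hg)(x_i)=(Fg)(x_i)/F_{ii}$. By Lemma~\ref{lem:local}, $(1+t)/F_{ii}=t+\rho(x_i)^{-s}+o(1)$ uniformly in $i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:risk}}

For $\tau>0$ and $M\in\{S,H,H^G\}$, the entries of $g-Mg$ are those of $Ag$ divided by numbers in $(0,1]$. So $b(M)\ge\|Ag\|_n^2$, with equality for $M=S$. Parts (a) and (b) now follow from Lemmas~\ref{lem:var} and~\ref{lem:spec}. Part (c) follows from Lemmas~\ref{lem:var} and~\ref{lem:bias}, since $B(t)$ and $V(t)$ are positive.

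For (d) we may pass to a subsequence along which $h^{-4s}R(M)$ converges to its lower limit, and assume that this is finite. By (a) we may also assume that $\tau/h^{2s}\to\theta\in[0,\infty)$. Lemmas~\ref{lem:var} and~\ref{lem:spec} show that the limit is at least $\theta^2B_\infty+\sigma^2\theta^{-d/2s}V_\infty$. In particular $\theta>0$. Taking $\beta=\theta^{1/2s}$ in~\eqref{eq:Psi} shows that this expression is at least $\Psi(\infty)$. \qed

\section{Minimisers of the Cross-Validation Scores}\label{sec:min}

We keep the convention of Section~\ref{sec:risk}. Let $\hat H$ be the matrix $H$ at the selected parameters, and let $H'$ be the matrix at any competing sequence of parameters. The term $\|\xi\|_n^2$ in (P5) does not depend on the parameters, so
\begin{equation}\label{eq:oracle}
R(\hat H)\le(1+o(1))R(H')+o(h^{4s}).
\end{equation}
The same holds for $H^G$ when GCV is used.

\subsection{Proof of Theorem~\ref{thm:fixed}}

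Put $\Gamma_n=\eps^{4s}+1/N$. Considering the cases $\eps\ge h$ and $\eps\le h$ shows that $\Gamma_n\ge h^{4s}$. Let $\Phi=(\kappa B+\sigma^2V)/(1+\kappa)$, with $\Phi=B$ if $\kappa=\infty$. By Proposition~\ref{prop:risk}(c),
\begin{equation}\label{eq:Phi}
R(H)/\Gamma_n\to\Phi(t)\qquad\text{whenever }t_n\to t<\infty .
\end{equation}

\emph{Step 1: the limits~\eqref{eq:fixed}.} Use the competitor $\tau=0$ in~\eqref{eq:oracle}. With Proposition~\ref{prop:risk}(a) this gives $\hat\tau^2\le C\Gamma_n$. Thus $\hat\tau\to0$, and $\hat t=\hat\tau/\eps^{2s}$ is bounded if $\kappa>0$.

By~\eqref{eq:oracle} and~\eqref{eq:Phi}, every finite limit point of $\hat t$ minimises $\Phi$ on $[0,\infty)$. If $\kappa>0$, the only minimiser is $t_\kappa$. If $\kappa=0$ there is none, because $V$ is strictly decreasing, so $\hat t\to\infty$. The second limit in~\eqref{eq:fixed} follows from Proposition~\ref{prop:risk}(b) and (P5).

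\medskip
\emph{Step 2: exact interpolation.} Let $\kappa>\kappa_*$, so that $\Phi'(0)>0$ and $\hat t\to0$ in probability. In this step we do not fix an outcome. Define
\[ \Phi_n(t)=\frac{\CV(\eps,t\eps^{2s})-\|\xi\|_n^2}{\Gamma_n}=\frac1{n\Gamma_n}\sum_i(w_i^2-2\xi_iw_i),\qquad w=Hy-g . \]
By (P5) and~\eqref{eq:Phi}, $\Phi_n(t)\to\Phi(t)$ in probability for each fixed $t\geq 0$. We bound $\Phi_n''$ near zero by making $t$ complex.

Work on $\cA_n$, and let $|t|<3t_1$ for a small constant $t_1>0$. The functions $f_t$ are uniformly Lipschitz on $[0,\Lambda]$, with $|f_t(\lambda)|\le C\lambda^s$ and $|f_t-f_0|\le C|t|$. Hence $|F_{ii}|\ge c$, and the last expression for $\Phi_n$ is holomorphic in $t$. By~\eqref{eq:nu},
\[ \sum_{j\ne i}|F_{ij}|^2\le\int|f_t-f_t(r_i)|^2\dd\nu_i\le C/N . \]
It follows that $R(H)\le C(\|L^sg\|_n^2+1/N)$ on this disc. Write $\E_\xi$ for expectation over the noise. We have $\E_\xi\|w\|_n^2=R(H)$ and, since $H$ has zero diagonal, $\E_\xi|\frac1n\sum_i\xi_iw_i|^2\le CR(H)/n$. As $N\le n$,
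\[ \E_\xi|\Phi_n(t)|\le C\big(\|L^sg\|_n^2+1/N\big)/\Gamma_n . \]
The right side is bounded in probability, by~\eqref{eq:Ls}. Cauchy's formula on the circle $|t|=2t_1$ now shows that $Y_n:=\sup_{[0,t_1]}|\Phi_n''|$ is bounded in probability.

For $\delta\in(0,t_1)$, the mean value theorem gives
\[ \min_{[0,\delta]}\Phi_n'\ge\frac{\Phi_n(\delta)-\Phi_n(0)}\delta-\delta Y_n . \]
The quotient converges in probability to a number that is at least $\Phi'(0)$, by convexity. If $\Phi_n'>0$ on $[0,\delta]$ and $\hat t\le\delta$, then $\hat t=0$. Therefore
\[ \limsup_n\bbP(\hat t\ne0)\le\limsup_n\bbP\big(\delta Y_n\ge\Phi'(0)/2\big), \]
and the right side tends to zero with $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:joint}}

If $\beta=\eps/h$, then
\[ h^{-4s}\big(\eps^{4s}B+\sigma^2V/N\big)=\beta^{4s}B+\sigma^2\beta^{-d}V . \]
Parts (c) and (d) of Proposition~\ref{prop:risk} thus give, for any sequence of parameters,
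\begin{equation}\label{eq:liminf}
\liminf h^{-4s}R(H)\ge\Psi(t)\qquad\text{whenever }t_n\to t\in[0,\infty].
\end{equation}
Since $\cG_n$ is fine, for each finite $t'$ there is a competing sequence with $h^{-4s}R(H')\to\Psi(t')$. By~\eqref{eq:oracle} and the continuity of $\Psi$,
\[ \limsup h^{-4s}R(\hat H)\le\inf_{t'<\infty}\Psi(t')=\Psi_* . \]
Together with~\eqref{eq:liminf}, this shows that all limit points of $\hat t$ lie in $\cT$ and that $h^{-4s}R(\hat H)\to\Psi_*$. Part (ii) follows from (P5). Proposition~\ref{prop:risk}(a) gives $\hat\tau\to0$, so (i) follows from Proposition~\ref{prop:risk}(b) and (P5).

The first bound in (iii) follows from~\eqref{eq:liminf} and (P5), applied to parameters that minimise $\|\tilde u_{\eps,\tau}-g\|_n$. For the second, consider parameters along which $h^{-4s}R(S)$ is bounded and $t_n\to t$. Parts (a) and (b) of Proposition~\ref{prop:risk} give $\tau\to0$ and $\Err(t)=0$, so $t=\infty$. Part (d) and (P5) complete the proof. \qed

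\subsection{Proof of Corollary~\ref{cor:dim}}

If $d\ge4s$ then $\Psi(\infty)=\infty$, which proves (a). Assume from now on that $d<4s$. By~\eqref{eq:Psi}, we must compare $B(t)^{d/4s}V(t)$ with $B_\infty^{d/4s}V_\infty$.

\medskip
\emph{Part (c).} The function $\Delta_\rho^sg$ is supported in $\{\rho\ge\rho_0\}$, so $B(0)\le\rho_0^{-2s}B_\infty$. The number $V(0)$ does not depend on $\rho$. By scaling and Jensen's inequality, $V_\infty=c_\eta\int_\Omega\rho^{-d/2}\dd x\ge c_\eta$, where $c_\eta>0$ depends only on $d$, $s$ and $\eta$. Thus $\Psi(0)<\Psi(\infty)$ whenever $\rho_0^{d/2}>V(0)/c_\eta$.

\medskip
\emph{Part (d).} Here $d\le3$, $B(0)=B_\infty$ and $\sigma_\eta=1/(2d+4)$. By Plancherel's theorem, $V(0)=\|k\|_{L^2}^2$ is the reciprocal of the volume of the unit ball. For $d=1,2,3$ respectively,
\[ V(0)=\frac12,\ \frac1\pi,\ \frac3{4\pi},\qquad V_\infty=\frac{\sqrt6}4,\ \frac2\pi,\ \frac{10^{3/2}}{8\pi}. \]
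In each case $V(0)<V_\infty$, so $\Psi(0)<\Psi(\infty)$.

\medskip
\emph{Part (b).} Write $a=\sigma_\eta$ and $T=1+t$. As $\rho\equiv1$, we have $B(t)=T^2B_\infty$. So $\cT=\{\infty\}$ provided that
\begin{equation}\label{eq:goal}
V(t)>\int_{\R^d}\big(1+T(a|\omega|^2)^s\big)^{-2}\dom\qquad\text{for all }t\in[0,\infty).
\end{equation}
Choose $R_0$ so that $\frac14|\{1\le|\omega|\le R_0\}|>\int_{|\omega|\ge1}|\omega|^{-4s}\dd\omega$. We will construct a kernel such that
\begin{equation}\label{eq:kernel}
\ell(\omega)\le\min\Big\{\frac{a|\omega|^2}{1+a|\omega|^2},\frac12\Big\}\qquad\text{whenever }a|\omega|^2\le R_0^2 .
\end{equation}
On this set the integrand of $V(t)$ equals $(1+T\ell^s/(1-\ell^s))^{-2}$, and
\[ \frac{\ell^s}{1-\ell^s}\le\Big(\frac\ell{1-\ell}\Big)^s\le\min\{(a|\omega|^2)^s,1\}. \]
After rescaling $\omega$, the left side of~\eqref{eq:goal} minus the right side is therefore at least $a^{-d/2}(2\pi)^{-d}$ times
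\[ \frac{|\{1\le|\omega|\le R_0\}|}{(1+T)^2}-\frac1{T^2}\int_{|\omega|\ge1}|\omega|^{-4s}\dd\omega . \]
This is positive, since $1+T\le2T$.

It remains to arrange~\eqref{eq:kernel}. Let $k_1$ be the uniform density on the open unit ball, and let $\ell_1=1-\hat k_1$. Write $w=|\omega|^2$. Then $\ell_1=a_1w-a_2w^2+O(w^3)$ with $a_1,a_2>0$. Also $\ell_1<a_1w$ for $w>0$, and $\ell_1\le2$. Hence $\ell_1\le a_1w/(1+c_1w)$ for some $c_1>0$.

Fix $p\in(0,\frac18]$ with $a':=pa_1<c_1$. For $\delta\in(0,1)$ set
\[ k=pk_1+(1-p)\delta^{-d}k_1(\cdot/\delta). \]
This kernel satisfies (A3). It has $a=a'+a''$ with $a''=(1-p)\delta^2a_1$, and $\ell\le p\ell_1+a''w$. Thus $\ell\le\frac14+a''w$ and
\[ \frac{aw}{1+aw}-\ell\ \ge\ \frac{w^2}{1+aw}\Big(\frac{a'(c_1-a)}{1+c_1w}-a''a\Big). \]
As $\delta\to0$ we have $a''\to0$. So for small $\delta$ the inequality in~\eqref{eq:kernel} holds on the fixed interval $w\le R_0^2/a'$, which contains the required range. \qed

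\subsection{Proof of Theorem~\ref{thm:gcv}}

We need a law of large numbers for the degrees. Let $\bar r=\frac1n\sum_ir_i$.

\begin{lemma}\label{lem:deg}
If $\rho\equiv1$ and $\cG_n=\{\eps_n\}$, then $\frac Nn\sum_i(r_i-\bar r)^2\to\|k\|_{L^2}^2$ in probability.
\end{lemma}

\begin{proof}
Let $\psi=\eps^{-d}k(\cdot/\eps)-1$, which has mean zero on $\Omega$, and let $\psi_{ij}=\psi(x_i-x_j)$. The quantity in the statement equals
\[ \frac{\eps^d}{n^2}\sum_{i\ne j}\psi_{ij}^2+\frac{\eps^d}{n^2}\sum_{i,j,l\text{ distinct}}\psi_{ij}\psi_{il}-N\Big(\bar r-\frac{n-1}n\Big)^2 . \]
By~\eqref{eq:U} with $U=\eps^d(\psi^2-1)$, the first term tends to $\|k\|_{L^2}^2$. By~\eqref{eq:U} again, the last term has expectation $O(\eps^d)$.

Expand the second moment of the middle term. A product has mean zero if some index appears in only one of its four factors. The remaining products are of two kinds. There are $O(n^4)$ four-cycles, each with mean $\|\psi*\psi\|_{L^2}^2\le C\eps^{-d}$. There are $O(n^3)$ products on three indices, each with mean at most $\|\psi\|_{L^2}^4\le C\eps^{-2d}$. So the second moment is $O(\eps^d+1/n)$.
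\end{proof}

When $\rho\equiv1$ we add this limit to those assumed in the convention of Section~\ref{sec:risk}. With $\bar F=\tr F/n$, we have
\begin{equation}\label{eq:G}
b(H^G)=\frac{\|Fg\|_n^2}{\bar F^2},\qquad v(H^G)=\frac1{n\bar F^2}\Big(\sum_{i\ne j}F_{ij}^2+\sum_i(F_{ii}-\bar F)^2\Big).
\end{equation}
Let $t_n\to t<\infty$.

Suppose that $\rho\equiv1$. Then $f_t(1)=1$ and $f_t'(1)=s/(1+t)$. Lemma~\ref{lem:local} gives $\bar F\to1$ and, uniformly in $i$,
\[ F_{ii}=f_{t_n}(\bar r)+\Big(\frac s{1+t}+o(1)\Big)(r_i-\bar r)+O(1/N). \]
By~\eqref{eq:G} and Lemmas~\ref{lem:local}, \ref{lem:bias} and~\ref{lem:deg}, Proposition~\ref{prop:risk}(c) holds for $H^G$ with $V^G$ in place of $V$. Since $V^G$ is convex and strictly decreasing, Step 1 in the proof of Theorem~\ref{thm:fixed} applies without change.

Suppose that $\rho$ is not constant. By~\eqref{eq:G} and Lemmas~\ref{lem:local} and~\ref{lem:bias},
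\[ R(H^G)\to\sigma^2\,\frac{\operatorname{Var}_\mu(f_t(\rho))}{\big(\int f_t(\rho)\dd\mu\big)^2}. \]
This limit is positive, because $f_t$ is strictly increasing. It tends to zero as $t\to\infty$, because $f_t(\rho)\to1$ uniformly. By~\eqref{eq:oracle}, $R(H^G)\to0$ at the selected parameter. Hence $\hat\tau/\eps^{2s}\to\infty$, and $\hat\tau\to0$ by Proposition~\ref{prop:risk}(a). Consistency follows from Proposition~\ref{prop:risk}(b) and (P5). \qed

\end{document}
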